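# A Polynomial Lower Bound for Exact Averaging with Short Link-Specific Messages in Directed Networks of Degree Two and Logarithmic Diameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Ratio consensus can be stopped in finite time by running max-min consensus beside it. The stopping test takes time proportional to the diameter, but the averaging may take far longer. This article shows that on one-way links no protocol with short messages can close this gap.

The agents are numbered $1,\dots,N$ and know their in-neighbors and out-neighbors, but not the rest of the graph. They share randomness, have unlimited memory and computing power, and may send a different $B$-bit message on every outgoing link at every step. Delays are at most $\bar\tau$. There is a very small absolute constant $c>0$ such that, if $N$ is large and $(1+\bar\tau)B\le N^c$, averaging binary inputs within a tolerance $\rho<1/(2N)$ with success probability $2/3$ takes more than $(1+\bar\tau)N^c$ steps in the worst case. This holds on networks of diameter at most $7$. It also holds on networks with in-degrees and out-degrees at most two and diameter $O(\log N)$, where the bound is exponential in the diameter.

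## I. INTRODUCTION

Many tasks in networked control, estimation and optimization reduce to computing the average of numbers held by the agents. With two-way links and numbered agents this is easy: the agents build a breadth-first tree and add along it, in time proportional to the diameter $D$. With one-way links an agent cannot ask its out-neighbors which of them is closer to the root. The standard method is then ratio consensus, or push-sum [1], which also tolerates bounded delays [2].

This article concerns the time at which such a computation can stop. Yadav and Salapaka [3] used max-min consensus to detect that a tolerance has been met. Prakash, Talukdar, Attree, Patel and Salapaka [4] extended the test to ratio consensus with time-varying delays, and [5] gives a quantized algorithm with a similar test. The algorithm of [4] works in epochs of about $D(1+\bar\tau)$ steps and sends a few numbers per step. It stops after finitely many epochs, but the standard bound on their number is exponential in $D$.

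The alternatives are also slow on large networks of small diameter. Minimal polynomial methods [6], [7] are exact, but may take a number of iterations proportional to $N$. Randomized sketches built on min-consensus [8] cost about $\rho^{-2}$ for tolerance $\rho$. This raises the question whether some lightweight protocol can average almost as fast as the stopping test runs, say in a number of epochs polynomial in $D$, $\log N$ and $\log(1/\rho)$.

Several lower bounds are known. Those of [9] and [10] restrict the algorithm, to smooth updates of one scalar state and to linear-span methods with a given mixing matrix, respectively. The impossibility results of [11] concern anonymous agents. The closest work is that of Kuhn and Oshman [12], who show that counting the nodes within relative error $\epsilon$ takes $\Omega(\min\{N,\epsilon^{-2}\}/B)$ rounds at diameter $2$. Their agents broadcast without knowing who will hear them, so they cannot set the weights of ratio consensus. None of these bounds covers unrestricted agents that know their out-neighbors and address them individually. Such agents can route tokens, adapt their weights, and use signed or finite-field flows.

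This article answers the question negatively for such agents. With short messages and tolerance below $1/(2N)$, every randomized protocol needs $N^{\Omega(1)}$ epochs in the worst case, both at constant diameter and at degree two with logarithmic diameter. The exponent is much smaller than that of [12], while the class of protocols is much larger.

The proof turns an arbitrary fast protocol into a rule for steering a conserved flow through a random layered graph until it vanishes. The first moment of that flow behaves like a three-dimensional random walk, and transience keeps it away from zero. Several tools come from elsewhere:

- The principle that short summaries can be replaced by linear ones appears in [13].
- The Fourier estimate is in the spirit of [14].
- The product-structure and information arguments follow [15], [16].
- The use of $1/|x|$ to prove transience is classical.

Section II fixes the model and Section III recalls what ratio consensus achieves. Section IV proves the lower bound, Section V expresses it in epochs, and Section VI concludes.

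## II. DEFINITIONS

Write $[n]=\{1,\dots,n\}$. The Euclidean norm is $|\cdot|$, and $\|a\|$ is the distance from $a$ to the nearest integer. Entropy $\mathsf H$ and mutual information $\mathsf I$ are in bits.

*Definition 1:* (Network) A network is a strongly connected directed graph on $[N]$ without loops or parallel edges. Messages travel only in the direction of the edges. Node $i$ holds an input $x_i(0)\in\{0,1\}$.

*Definition 2:* (Protocol) Initially a node knows its number, its input, the numbers of its in-neighbors and out-neighbors, all the parameters of the problem, and a random string shared by all nodes. At each time $k=0,1,\dots$ it sends a $B$-bit word on each outgoing edge. These words are arbitrary functions of what it knows and has received. Silence counts as one of the $2^B$ words.

*Definition 3:* (Delay and Epoch) A word sent at time $k$ with delay $\tau\le\bar\tau$ is available at time $k+1+\tau$. If $D$ is the known bound on the diameter, an epoch is $D(1+\bar\tau)$ steps.

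*Definition 4:* (Averaging) A protocol averages within $\rho$ in $K$ steps on a class of networks if the following holds for every network in the class, all inputs and all delays. With probability at least $2/3$, every node outputs by time $K$ a number within $\rho$ of $\frac1N\sum_i x_i(0)$. For $\rho<1/(2N)$, such an output determines the average exactly.

*Definition 5:* (Port Network) In a port network, nodes have distinct names and parallel links are allowed. A link is named by its tail and its number at the tail. A node knows its out-degree and the names of its incoming links, but not the heads of its outgoing links. Protocols are otherwise as in Definition 2.

Port networks serve only as an intermediate step.

## III. AVERAGING USING RATIO CONSENSUS

Let $d_j$ be the out-degree of node $j$. Put $P(i,j)=1/(1+d_j)$ if $i=j$ or $i$ is an out-neighbor of $j$, and $P(i,j)=0$ otherwise. By updating once every $1+\bar\tau$ steps, the nodes can run

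$$x(k+1)=Px(k),\qquad y(k+1)=Py(k),\qquad y(0)=\mathbf 1 .$$

The average always lies between the smallest and largest of the ratios $x_i/y_i$, and max-min consensus finds these two values in one epoch. The following estimate is standard.

*Theorem 3.1:* Suppose that all out-degrees are at most $d$ and that arithmetic and messages are exact. Then each epoch multiplies the spread of the ratios by at most $1-(1+d)^{-D}$.

*Proof:* The ratio of node $i$ at iteration $k+D$ is a convex combination of the ratios at iteration $k$. The coefficient of node $j$ is

$$P^D(i,j)\,y_j(k)/y_i(k+D)\ \ge\ (1+d)^{-D}y_j(k)/N.$$

These lower bounds do not depend on $i$, and they sum to $(1+d)^{-D}$. ∎

Thus $O(3^D\log(1/\rho))$ epochs suffice when $d=2$.

## IV. LOWER BOUND ON THE TERMINATION TIME

Subsections A and B show that an auxiliary communication problem is hard. Subsection C encodes that problem in port networks, Subsection D carries out the reduction, and Subsection E returns to the model of Section II.

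Fix an integer $T\ge200$ and put $R=T^6$ and $L=4T^2R^2$. The *sites* of layer $t$ form the set

$$W_t=\{t\}\times\{-tR,\dots,tR\}^3,\qquad 0\le t\le T.$$

Let $W$ be the set of all sites and $o$ the only site of $W_0$. The position $p(w)\in\mathbb Z^3$ of a site is its second component, so $|p(w)|\le2TR$. Each site outside $W_T$ has $L$ *ports*. Let $\mathcal E_t$ be the set of ports of layer $t$, let $\mathcal E=\bigcup_t\mathcal E_t$, and let $e^-$ be the site of port $e$. Put

$$Q=L|W|,\qquad \delta=\frac1{8TRQ},\qquad \gamma=\frac{\delta^2}{4T^3},\qquad h=\frac2\gamma,\qquad H=4Qh .$$

The integers $Q,h,H$ are bounded by a fixed power of $T$.

A random *maze* $\theta$ gives each port a head $e^+$, with all the following choices independent. Each port has a vector $U_e$, uniform in the unit ball of $\mathbb R^3$. At each site outside $W_T$, one uniformly chosen port is the *exit*, and its head is a symbol $*$. The head of any other port $e\in\mathcal E_t$ is the site of $W_{t+1}$ with position $p(e^-)+\lfloor RU_e\rceil$, where $\lfloor\cdot\rceil$ rounds each coordinate to the nearest integer. Write $\theta_{<t}$ for the heads of the ports in layers below $t$.

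### A. Causal Flows

A *flow* is a vector $\alpha\in(\mathbb R/\mathbb Z)^{\mathcal E}$. Its *defect* at a site $w$ is

$$\operatorname{def}_\alpha(w)=\tfrac12\mathbf 1_{\{w=o\}}+\sum_{e^-=w}\alpha_e-\sum_{e^+=w}\alpha_e .$$

A flow depending on the maze is *causal* if $\alpha_e$ is a function of $\theta_{<t}$ whenever $e\in\mathcal E_t$.

*Lemma 4.1:* For every causal flow, the probability that $\|\operatorname{def}_\alpha(w)\|\le\gamma$ for all $w\in W$ is at most $1/8$.

*Proof:* Represent each $\alpha_e$ in $(-1/2,1/2]$. Call layer $t$ *loud* if $|\alpha_e|>\delta$ for some $e\in\mathcal E_t$, and *quiet* otherwise. Define the moments

$$M_t=\sum_{e\in\mathcal E_t}\alpha_e\,p(e^-),\qquad \tilde M_{t+1}=\sum_{e\in\mathcal E_t,\ e^+\ne *}\alpha_e\,p(e^+).$$

Layer $T$ is quiet and $M_T=0$. Three kinds of unlikely events are excluded first. Estimates for layer $t$ are conditional on all the randomness of earlier layers.

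*(a) A loud layer is not cancelled at once.* Consider the event that layer $t$ is loud, the inflow at every site of $W_{t+1}$ is within $2L\delta$ of an integer, and $\operatorname{dist}(\tilde M_{t+1},\mathbb Z^3)<\delta/2$.

Choose $e\in\mathcal E_t$ with $|\alpha_e|>\delta$. It is an exit with probability $1/L$. If it is not, fix all other heads in the layer, and suppose that two values $w\ne w'$ of $e^+$ both produce the event. Comparing the inflows at $w$ gives $|\alpha_e|\le4L\delta$. Comparing the moments shows that $\alpha_e(p(w)-p(w'))$ is within $\delta$ of $\mathbb Z^3$. But this vector has a coordinate of absolute value in $(\delta,8LR\delta]\subset(\delta,1/2]$, a contradiction.

So at most one head produces the event, and each head has probability at most $R^{-3}$. The event has probability at most $1/L+R^{-3}\le T^{-2}$.

*(b) The moment takes an almost isotropic step.* Put

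$$\sigma^2=\sum_{e\in\mathcal E_t}\alpha_e^2,\quad a_t=(1-1/L)M_t,\quad \xi_t=R\sum_{e\in\mathcal E_t}\alpha_eU_e,\quad \zeta_t=\tilde M_{t+1}-a_t-\xi_t .$$

Let $Y$ be the sum of $\alpha_e(p(e^-)+\lfloor RU_e\rceil)$ over the exits of layer $t$. Then $\mathbb EY=M_t/L$ and

$$\zeta_t=\sum_{e\in\mathcal E_t}\alpha_e(\lfloor RU_e\rceil-RU_e)-(Y-\mathbb EY).$$

The first sum has independent centered terms and second moment at most $\sigma^2$. The contributions of different sites to $Y$ are independent, so $\mathbb E|Y-\mathbb EY|^2\le\sigma^2(2TR)^2/L=\sigma^2$. Hence $\mathbb E|\zeta_t|^2\le4\sigma^2$.

If $\sigma>0$, the first coordinate of $\xi_t$ is log-concave, being a linear image of the uniform law on a convex body. Its variance is $\sigma^2R^2/5$. A log-concave density on $\mathbb R$ with variance $s^2$ is at most $1/s$ [17, Lemma 5.5]. Therefore

$$\Pr\Big(|\zeta_t|>\frac{|a_t+\xi_t|}{4T}\Big)\le\Pr\big(|\zeta_t|>\sigma\sqrt R\big)+\Pr\big(|a_t+\xi_t|<4T\sigma\sqrt R\big)\le\frac4R+\frac{18T}{\sqrt R}\le\frac{19}{T^2}.$$

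If $\sigma=0$, the event on the left is empty.

*(c) Isotropic steps do not approach the origin.* Put $X_t=|a_t|/|a_t+\xi_t|$, with $X_t=0$ if $a_t=0$. The law of $\xi_t$ is rotation invariant. By Newton's theorem, the mean of $1/|a+x|$ over the sphere $|x|=s$ is $1/\max(|a|,s)$. So $X_t$ has conditional mean at most $1$. By Markov's inequality,

$$\sum_{0\le s\le s'<T}\ \prod_{t=s}^{s'}X_t\le T^3 \tag{1}$$

except with probability $1/T$.

The excluded events have total probability at most $21/T\le1/8$. Suppose that none occurs and that all defects are within $\gamma$ of an integer. Since positions are integer vectors,

$$\operatorname{dist}(M_t-\tilde M_t,\mathbb Z^3)\le\eta:=2TRQ\gamma=\frac{\delta}{16T^3},\qquad 1\le t\le T. \tag{2}$$

The condition at $o$ forces layer $0$ to be loud. Let $s-1$ be the last loud layer. Every inflow in $W_s$ is within $L\delta+\gamma\le2L\delta$ of an integer. Hence (a) and (2) give $|M_s|\ge\delta/2-\eta$.

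For $s\le t<T$, both $\tilde M_{t+1}$ and $M_{t+1}$ have norm at most $2TRQ\delta=1/4$. So (2) gives $|M_{t+1}-\tilde M_{t+1}|\le\eta$, and (b) gives

$$|M_t|\le(1+1/T)X_t|\tilde M_{t+1}|\le(1+1/T)X_t\big(|M_{t+1}|+\eta\big).$$

Iterating from $M_T=0$ and using (1) yields $|M_s|\le3T^3\eta$. Thus $\delta/2\le4T^3\eta=\delta/4$, a contradiction. ∎

### B. A Communication Problem

A *block* consists of independent random variables of three kinds:

- a maze $\theta$;
- numbers $z(w)$, uniform in $[h]$, for $w\in W$;
- numbers $A_e$, uniform in $\{h+1,\dots,H\}$, for $e\in\mathcal E$.

Put $z(*)=0$ and $A'_e=A_e-z(e^-)+z(e^+)$.

Take $m$ independent blocks. For each $e\in\mathcal E_t$, *player* $e$ knows $A_e$ and $\theta_{<t}$ of every block. An *observer* knows $\theta$ and $A'$ of every block. Let $f$ be the sum of $z(o)$ over the blocks.

*Lemma 4.2:* Let $g_e$ be a function of what player $e$ knows and $g_0$ a function of what the observer knows, all with values in $[-1,1]$. Then

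$$\Big|\mathbb E\,(-1)^f g_0\prod_e g_e\Big|\le2^{-m/2}.$$

*Proof:* Fix the mazes, and let $\kappa$ be the conditional value of the expectation. Put $n=m|\mathcal E|$. Regard $g=\prod_eg_e$ as a function of $A\in\mathbb Z^n$ that vanishes outside the range of $A$. Put $(\partial z)_e=z(e^-)-z(e^+)$ in each block. Then

$$\kappa=(H-h)^{-n}\sum_{A'\in[H+h]^n}g_0(A')\ \mathbb E_z\big[(-1)^fg(A'+\partial z)\big].$$

The Cauchy-Schwarz inequality and Plancherel's identity on $\mathbb Z^n$ give

$$\kappa^2\le\Big(\frac{H+h}{H-h}\Big)^n\int_{(\mathbb R/\mathbb Z)^n}\frac{|\hat g(\alpha)|^2}{(H-h)^n}\ \prod_{i=1}^m\prod_{w\in W}\Phi\big(\operatorname{def}_{\alpha^i}(w)\big)\,d\alpha. \tag{3}$$

Here $\alpha^i$ is the part of $\alpha$ in block $i$, and

$$\Phi(a)=\Big|\frac1h\sum_{k=1}^h\exp(2\pi\mathrm i ka)\Big|^2\le\min\{1,(2h\|a\|)^{-2}\}.$$

The factor before the integral is at most $2^m$, since $H=4Qh$.

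The function $|\hat g|^2/(H-h)^n$ is the product over ports of $|\hat g_e|^2/(H-h)^m$. Each factor has integral at most $1$ over $(\mathbb R/\mathbb Z)^m$. Add a constant to make it a probability density. For $e\in\mathcal E_t$ this density depends only on the layers below $t$ of the mazes.

The mean of the integral in (3) is therefore at most the expected product of the payoffs in $m$ copies of the following game. At stage $t$ one chooses the flow on $\mathcal E_t$, after which the heads of $\mathcal E_t$ are revealed. The payoff is $\prod_w\Phi(\operatorname{def}_\alpha(w))$. The choices may be random and may depend on the past of all copies.

Let $V_t$ be the optimal expected payoff of one copy, as a function of its history before stage $t$. It is defined by backward induction, and its maxima are attained by compactness. Lemma 4.1 gives $V_0\le1/8+(2h\gamma)^{-2}<1/4$. Given the past and the current choices, the new heads in different copies are independent. So the product of the $m$ values $V_t$ is a supermartingale, and the expected product of the payoffs is at most $4^{-m}$. Hence $\mathbb E\kappa^2\le2^{-m}$. ∎

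### C. Construction of the Networks

All delays are set to $\bar\tau$. Put $K=T(1+\bar\tau)$ and $b=KB$. The *stream* of a link is the $b$-bit sequence sent on it at times $0,\dots,K-1$.

A *kit* has one node for each site, and each of its nodes has $L$ outgoing links. Outside $W_T$ these links are identified with the ports. A *wiring* of a kit specifies the input of its node $o$ and the head of each link, which is a node of the same kit or a *collector*. All other inputs are $0$. A kit is *idle at* a collector $C$ if its input is $0$ and all its links go to $C$.

A *slot* $s$ is a pair $(w,a)\in W\times[h]$ or a pair $(e,a)\in\mathcal E\times[H]$. A *role* is a slot together with a sign. Let $r$ be the number of roles. The collectors are

$$C_0,\qquad C_1(e,q),\qquad C_2(e,w,q),\qquad C_3(s,v),\qquad C_4(s,\pm),$$

where $e\in\mathcal E$, $w\in W\cup\{*\}$, $q\in[H+h]$, $s$ is a slot and $v\in\{0,1\}$.

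A block determines one wiring for each role. The table gives its active sites, its *bit* and its *measured* links. In the table $w\in W_t$ and, in the last two rows, $e\in\mathcal E_t$. In the first two rows, $q=a$ if $a\le z(w)$ and $q=a+H$ otherwise.

| Role | Active sites | Bit is 1 when | Measured links |
|---|---|---|---|
| $(w,a,+)$ | layers below $t$, and $w$ | $a\le z(w)$ | each port $e$ with $e^-=w$ goes to $C_1(e,q)$ |
| $(w,a,-)$ | layers below $t$ | $a>z(w)$ | each port $e$ with $e^+=w$ goes to $C_2(e,w,q)$ |
| $(e,a,+)$ | layers $0,\dots,t$ | $z(e^-)+a\le A_e$ | $e$ goes to $C_1(e,z(e^-)+a)$ |
| $(e,a,-)$ | layers $0,\dots,t$ | $z(e^-)+a>A_e$ | $e$ goes to $C_2(e,e^+,z(e^+)+a)$ |

The input equals the bit if $o$ is active, and is $0$ otherwise. For role $(s,\pm)$ with bit $v$, the remaining links are routed as follows.

- A link whose tail is inactive or lies in $W_T$ goes to $C_4(s,\pm)$.
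- A port $e$ with both ends active goes to the node $e^+$ of the kit. The symbol $*$ is never active.
- Every other link goes to $C_3(s,v)$.

Because of the exits, every node of the kit has a link to a collector.

The *type* $\chi$ of such a wiring consists of its role, its bit and, in the last two rows, the collector receiving the measured link. The type determines the input, and the number of types is bounded by a fixed power of $T$. Only types of positive probability are considered. Let $\mu_\chi$ be the law of the wiring of type $\chi$ in a block, given that this type occurs.

The *territory* $\Gamma(\chi)$ consists of $C_3(s,v)$, $C_4(s,\pm)$ and the collectors in the last column of the table. In the second row it includes $C_2(e,w,q)$ for all $e\in\mathcal E$. Thus it depends only on the type, and it contains every collector that a wiring of this type can use.

Set

$$J=10b,\qquad c_0=Jb\cdot(\text{number of collectors}),\qquad m=2c_0+2,\qquad \ell=100m^2r^2c_0 .$$

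A *list* of wirings is drawn in three steps.

1. Draw $m$ independent blocks and write down their $mr$ wirings.
2. Replace each wiring by an independent sample from $\mu_\chi$, where $\chi$ is its type.
3. For every type $\chi$, append $\ell$ independent samples from $\mu_\chi$. These form the *background*.

The length $n_0$ of the list and the role at each position are not random. Give each entry an independent uniform *label* in $[\Lambda]$, where $\Lambda=200(Jn_0)^2$.

A *district* has one copy of each collector and $\Lambda$ kits, indexed by the labels. Draw $J$ independent labelled lists. *Configuration* $j\in[J]$ wires the kits as follows.

- A kit whose label is in list $j$ gets the wiring of that entry.
- A kit whose label is in another list, with role $(s,\pm)$, is idle at $C_4(s,\pm)$.
- Every other kit is idle at $C_0$.

A random district is obtained by conditioning on all labels being distinct and choosing $j$ uniformly.

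The random port network consists of $S=100(b+2)$ independent districts, a *gatherer* and a *distributor*. Each collector has one outgoing link, to the gatherer. The gatherer has one, to the distributor. The distributor has a link to every collector and every kit node.

The diameter is at most $4$. The names and out-degrees of all nodes are the same in every realization. The numbers of nodes and links are bounded by a fixed power of $b$.

Once the programs of a kit's nodes and the distributor's streams to them are fixed, the kit can be run on its own under any wiring. Its *delivery* to a collector is the set of pairs (link name, stream) that it sends there. Deliveries of several runs are combined as multisets.

*Lemma 4.3:* The $r$ wirings of a block have the following properties.

1. Their territories are pairwise disjoint.
2. Their inputs sum to $z(o)$ plus a constant.
3. Run one and the same kit under each of them, with fixed deterministic programs and fixed streams from the distributor. For $e\in\mathcal E_t$, the combined delivery to $C_1(e,q)$ is a function of $(\theta_{<t},A_e)$. The combined delivery to any collector not of the form $C_1(e,q)$ is a function of $(\theta,A')$.

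*Proof:* The two roles of a slot have opposite bits, so they use different collectors $C_3$ and $C_4$. The slots of a site $w$ use the indices $q\le z(w)$ and $q>z(w)+H$. The slots of a port use, on the side where its end is $w$, the indices $z(w)+1,\dots,z(w)+H$. This proves 1.

Each slot contributes input $1$, except the slots $(o,a)$ with $a>z(o)$. This proves 2.

For 3, note that whenever a site of layer $t$ is active, so are all lower layers. Its outgoing streams therefore depend only on $\theta_{<t}$ and the bit. The streams of an inactive node are fixed. The streams of an active node in $W_T$ do not depend on the bit, since the input needs $T(1+\bar\tau)=K$ steps to reach it.

The collector $C_1(e,q)$ receives the link $e$ exactly once, with bit $1$ precisely when $q\le A_e$.

The collector $C_2(e,w,q)$ receives nothing if $w\ne e^+$, or if $w=*$ and $q>H$. Otherwise it receives $e$ exactly once, with bit $0$ precisely when $q\le A'_e$.

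The two roles of a slot $s$ send the same set of links to their collectors $C_3$, and $\theta$ determines this set. So $C_3(s,v)$ receives that set once, with bit $v$. Finally, $C_4(s,\pm)$ receives a fixed set of links whose streams do not depend on the bit. ∎

### D. Reduction to the Communication Problem

Suppose that some protocol lets the gatherer output, by time $K$, the parity of the sum of the inputs with probability at least $2/3$ on the random port network. Fix the shared random string so that this remains true. The protocol is now deterministic.

Lemma 4.3 uses the same kit $r$ times, which cannot happen in an actual network. A protocol might detect the repetition with a checksum over the labels and then change its behavior. The next three lemmas remove the feedback, remove $C_0$ (which knows the unused labels), and show that the repetition then goes unnoticed.

Let $\varphi$ be the stream from the gatherer to the distributor. It determines all streams of the distributor. For any $\varphi\in\{0,1\}^b$, let $\Pi_i(\varphi)$ be the streams of the collectors of district $i$ when the distributor is given $\varphi$.

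*Lemma 4.4:* For some $i$ and some fixed $\varphi$, the parity of the inputs in district $i$ can be predicted from $\Pi_i(\varphi)$ with error probability at most $1/200$.

*Proof:* Let $F_i$ be this parity, and put

$$\beta_i(\varphi)=\big|\mathbb E[(-1)^{F_i}\mid\Pi_i(\varphi)]\big|.$$

If the claim fails, then $\mathbb E\beta_i(\varphi)\le0.99$ for all $i$ and $\varphi$.

Fix collector streams $\pi=(\pi_1,\dots,\pi_S)$, and let $\varphi$ be the gatherer's response to them. By induction on time, the actual collector streams equal $\pi$ if and only if $\Pi_i(\varphi)=\pi_i$ for every $i$. Given $\pi$, the districts are therefore independent. The absolute conditional mean of $(-1)^{\sum_iF_i}$ is then $\prod_i\beta_i(\varphi)$.

The gatherer's output is a function of $\pi$. Bounding the term of the actual $\varphi$ by the sum over all $\varphi$ gives

$$\frac13\le\sum_\varphi\mathbb E\prod_i\beta_i(\varphi)\le2^b(0.99)^S<\frac13,$$

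a contradiction. ∎

Fix this district and this $\varphi$. Each labelled entry of a list now determines its deliveries. Extend the rule of each collector arbitrarily to all multisets of pairs, so that its stream is defined even when labels repeat.

*Lemma 4.5:* For each collector $C\ne C_0$ there is a function $\psi_C$ of the combined delivery to $C$ from one labelled list, such that:

1. the values $\psi=(\psi_C)$ have at most $c_0$ bits in total;
2. the parity of the inputs of the list can be predicted from $\psi$ with error probability at most $1/10$.

*Proof:* Draw the $J$ lists without conditioning on distinct labels. Labels repeat with probability at most $1/200$.

The stream $\omega$ of $C_0$ is the same in all $J$ configurations. Let $P_j$ be the streams of the other collectors in configuration $j$. Let $G_j$ be the parity of the inputs of list $j$, and put $Y_j=(P_j,G_j)$.

By Lemma 4.4, $G_j$ can be predicted from $(P_j,\omega)$ with error at most $1/100$ on average over $j$. By Fano's inequality and concavity, the average of $\mathsf H(G_j\mid P_j,\omega)$ is below $1/10$. Moreover,

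$$\mathsf H(G_j\mid P_j,Y_{<j})\le\mathsf H(G_j\mid P_j,\omega)+\mathsf I(Y_j;\omega\mid Y_{<j}).$$

The last terms sum over $j$ to at most $\mathsf H(\omega)\le b=J/10$. So the left side is at most $1/5$ for some $j$. The best prediction of a bit errs with probability at most half its conditional entropy. Hence $G_j$ can be predicted from $(P_j,Y_{<j})$ with error at most $1/10$.

Fix all labelled lists other than list $j$ so that this bound still holds. Then $G_1,\dots,G_{j-1}$ are constants. Let $\psi_C$ consist of the streams of $C$ in configurations $1,\dots,j$.

In configurations before $j$, list $j$ affects $C\ne C_0$ only if $C=C_4(s,\pm)$, and then only through the multiset of labels with role $(s,\pm)$. That multiset can be read from the delivery of list $j$ to $C$ in configuration $j$. Indeed, exactly the entries of that role send their layer-$T$ links to $C$, and a link's name identifies its kit. Thus each $\psi_C$ is a function of the required delivery. ∎

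A *cloned list* is drawn like a labelled list, with two changes. The replacement in step 2 is omitted, and the $r$ entries of each block share one uniform label. The background is unchanged.

*Lemma 4.6:* The joint laws of $\psi$ and the sum of the inputs, for a list and for a cloned list, are within $1/10$ in total variation.

*Proof:* Change the blocks one at a time, conditioning on the entries and types of all other blocks. Let $\nu_\chi$ be the law of a wiring from $\mu_\chi$ with an independent uniform label.

Fix a type $\chi$ and the background of all other types. Leave out the current block, and add one sample $E_0$ from $\nu_\chi$ to the background entries $E_1,\dots,E_\ell$ of type $\chi$. The tuple $\Psi_\chi=(\psi_C)_{C\in\Gamma(\chi)}$ is a symmetric function of these independent entries. Hence

$$(\ell+1)\,\mathsf I(\Psi_\chi;E_0)\le\mathsf H(\Psi_\chi)\le c_0.$$

Let $\Delta_\chi(u)$ be the total variation distance between the law of $\Psi_\chi$ and its law given $E_0=u$, averaged over the background of the other types. Pinsker's inequality gives

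$$\mathbb E_{u\sim\nu_\chi}\Delta_\chi(u)\le\sqrt{c_0/\ell}.$$

Now fix the current cloned block, with types $\chi_1,\dots,\chi_r$ and labelled entries $u_1,\dots,u_r$. The sum of the inputs is then the same whether or not these entries are resampled.

Condition on the background of the types that do not occur in this block. By Lemma 4.3 the territories are disjoint. So $\Psi_{\chi_1},\dots,\Psi_{\chi_r}$ are independent, both with and without resampling, and all other $\psi_C$ are fixed. Averaging over the conditioned background, the distance between the two laws of $\psi$ is at most $\sum_k\Delta_{\chi_k}(u_k)$.

Given that type $\chi$ occurs in the block, its entry has law $\nu_\chi$. The mean of this sum is therefore at most

$$\sum_\chi\Pr(\chi\text{ occurs})\sqrt{c_0/\ell}=r\sqrt{c_0/\ell}.$$

The $m$ changes cost at most $mr\sqrt{c_0/\ell}=1/10$. ∎

*Theorem 4.1:* No protocol with $B$-bit messages lets the gatherer output by time $K$, with probability at least $2/3$, the parity of the inputs of the random port network.

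*Proof:* Otherwise, by Lemmas 4.5 and 4.6, $\psi$ predicts the parity of a cloned list with error at most $1/5$. Fix the background and the block labels so that this remains true. The $m$ blocks keep their original law.

By Lemma 4.3, the parity is that of $f$ up to a constant. By the same lemma, each $\psi_C$ is a function of what one player, or the observer, knows in Subsection B. The indicator of each value of $\psi$ therefore has the product form of Lemma 4.2. Summing over the at most $2^{c_0}$ values,

$$\frac35\le\sum_u\big|\mathbb E\,(-1)^f\mathbf 1_{\{\psi=u\}}\big|\le2^{c_0-m/2}=\frac12,$$

a contradiction. ∎

### E. Networks with Known Neighbors

*Theorem 4.2:* There is an absolute constant $C$ with the following property. Let $T\ge200$, $B\ge1$, $\bar\tau\ge0$ and $N\ge(T(1+\bar\tau)B)^C$ be integers, and let $\rho<1/(2N)$. On neither of the following classes can a protocol with $B$-bit messages average within $\rho$ in $T(1+\bar\tau)$ steps:

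1. networks on $[N]$ of diameter at most $7$;
2. networks on $[N]$ with all in-degrees and out-degrees at most $2$ and diameter at most $C\log_2N$.

*Proof:* Each node of the port network is replaced by a cluster that it can simulate, including internal delays of $\bar\tau$. New nodes have input $0$. The edges between clusters correspond exactly to the original links.

For class 1, insert a relay on every outgoing link of every kit node. Name the relay after the link, and put it in the cluster of the link's head. This removes all parallel edges. Pad the network to $N$ nodes with nodes joined in both directions to the distributor, and put them in its cluster. Every node reaches the distributor within $5$ edges, and the distributor reaches every node within $2$.

For class 2, let the outgoing links of each node $u$ leave from a balanced binary tree rooted at $u$. Order the incoming links of $u$ by name as $e_1,\dots,e_k$. For each $e_i$, add two nodes $e_i'$ and $e_i''$ to the cluster of $u$, and let the link end at $e_i'$. Add the edges

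$$e_i'\to e_i'',\qquad e_{2i}''\to e_i',\qquad e_{2i+1}''\to e_i'',\qquad e_1''\to u,$$

whenever the indices are at most $k$.

To add $n$ padding nodes, insert a piece on the edge entering the distributor, inside its cluster. For $n\le3$ the piece is a path. For larger $n$ it is a fork node and a join node with two such pieces of almost equal size in parallel between them. All in-degrees and out-degrees are now at most $2$. The diameter is $O(\log N)$, because the port network has diameter at most $4$.

In both cases the size before padding is bounded by a fixed power of $b=T(1+\bar\tau)B$, so it is at most $N$ for a suitable $C$. The set of node names is the same in every realization, and can be identified with $[N]$ once and for all.

Both ends of an edge between clusters are determined by the name of the corresponding link. A node of the port network thus knows all in-neighbors and out-neighbors of every node in its cluster, and can simulate them. An estimate within $\rho<1/(2N)$ of the average would give the gatherer the sum of the inputs, contrary to Theorem 4.1. ∎

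*Remark 1:* The proof uses only constant, known delays. It requires only one node to answer, and only with the parity of the sum.

## V. THE NUMBER OF EPOCHS

*Corollary 5.1:* There is an absolute constant $c>0$ such that the following holds for all large $N$. If $(1+\bar\tau)B\le N^c$ and $\rho<1/(2N)$, then averaging within $\rho$ on either class of Theorem 4.2 takes more than $(1+\bar\tau)N^c$ steps.

*Proof:* Apply Theorem 4.2 with $c=1/(3C)$ and $T=\lceil N^c\rceil$. ∎

*Corollary 5.2:* Let $(1+\bar\tau)B$ be bounded by a fixed power of $\log N$, and let $\rho=1/(3N)$.

1. On networks of diameter at most $7$, averaging within $\rho$ takes $\rho^{-\Omega(1)}$ epochs.
2. On networks with in-degrees and out-degrees at most $2$, diameter at most $D$ and $N=\lfloor2^{D/C}\rfloor$ nodes, the optimal worst-case number of epochs is $2^{\Theta(D)}$.

*Proof:* The lower bounds follow from Corollary 5.1 after division by the length of an epoch. For the upper bound, $N$ epochs suffice: in epoch $i$, max-consensus spreads the input of node $i$. ∎

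*Remark 2:* The exponent obtained here is below $10^{-3}$ and has not been optimized. The result settles the asymptotic question, but gives no useful numerical bound for networks of practical size. Some restriction on $\rho$ is necessary, because sketches [8] are fast when the tolerance is constant.

## VI. CONCLUSIONS

With short messages on an unknown directed network, a maximum can be computed in one epoch, while an exact average can require $N^{\Omega(1)}$ epochs. This remains true with randomization, numbered agents, known neighbors and link-specific messages, either at constant diameter or at degree two and logarithmic diameter. In this worst case, no distributed choice of weights, acceleration scheme or stopping rule can remove the exponential dependence on the diameter in the guarantee for ratio consensus. The true exponent of $N$ remains open.
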